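\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite,times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\gr}{gr}

\title{\LARGE \bf Identifying the Wiring and Hidden Signals\\
of Deep Compositional Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In deep learning, as in the modeling of biological circuits, a function is often assumed to be built from low-dimensional modules wired along a directed acyclic graph, of which only the inputs and outputs are observed. Whether the function determines the wiring and the hidden signals has been studied for trees and for modules of restricted form. Here, we settle the question for generic smooth multivariate modules on graphs of any depth, with the graph itself unknown.
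%
We give a graph criterion, \textit{irreducibility}, that holds exactly when no smaller network computes the same function, and a procedure that makes a network irreducible. We then prove that (a) the smallest networks computing the function form a single equivalence class, described by minimum vertex cuts, and (b) each hidden signal is locally determined up to mixing with an explicit set of other signals. Both statements are sharp, and the competing networks need not be generic. For locally connected networks, the function determines the whole graph and every hidden signal up to a scalar change of variable.
\end{abstract}

\section{Introduction}

A standard explanation for the success of deep networks is that their targets are compositions of functions of few variables \cite{poggio,schmidt}. The same model underlies deep Gaussian processes \cite{damianou}. Its theory describes how well the composite function can be approximated and estimated. It does not say whether a model that fits the function has found the true intermediate variables. This matters whenever learned modules are to be interpreted or reused, and experiments show that one behavior can admit many different mechanistic explanations \cite{meloux}.

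Some ambiguity is unavoidable. Hidden signals can be reparametrized, and special functions such as $x_1+x_2+x_3$ are computed by several trees. With merely continuous modules, the Kolmogorov--Arnold theorem lets one graph compute everything \cite{vitushkin}. The problem is therefore to determine what a composition of \textit{generic smooth} modules reveals about its structure.

In this paper, we solve this problem, which extends the modular identifiability question of Wang, Sontag, and Del Vecchio \cite{wang}, who recover single-input modules behind a rational composition map of known form. They vary one module at a time and treat its value as an indeterminate. Equality of the true and candidate outputs then becomes a polynomial identity, whose coefficients can be compared. In a deep network the inputs cannot move one hidden module alone, and we vary the modules formally. We treat all Taylor coefficients of the modules as indeterminates and differentiate the identity with respect to them. The main step shows that, unless the graph has a specific combinatorial defect, each module can be singled out by applying a differential operator to the variation of the outputs. Any competing network must then account for the modules one by one.

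\textbf{Related Work.} The closest results concern trees. Farhoodi et al.\ \cite{farhoodi} characterize the functions computed by a binary tree with distinct inputs, and show that this function space determines the tree. Filom et al.\ \cite{filom} derive necessary differential equations for general graphs and characterize several architectures, continuing work of Buck \cite{buck}. Beloshapka \cite{beloshapka} computes decompositions along a given scheme of univariate functions and additions. Hilbert's count of Taylor coefficients separates functions of three variables from compositions of functions of two \cite{vitushkin}, but does not locate hidden signals.

Uniqueness theorems are available for modules of restricted form, including $\tanh$ neurons \cite{fefferman,vlacic} and, recently, Kolmogorov--Arnold networks with one hidden layer \cite{fronzi,shallow}. Identifiability of unknown functions in a known structure is studied for additive networks in \cite{vizuete} and for differential equation models in \cite{loman}. To our knowledge, no earlier result gives a criterion for arbitrary multivariate modules on an unknown graph with shared hidden nodes.

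Several of our tools are borrowed. Linearization by K\"ahler differentials goes back to Johnson and Ax \cite{johnson,ax}. The cut rank below is the rank function of a strict gammoid, and Proposition~\ref{prop:closed}(b) is essentially classical \cite{mason,ingleton}. The induction in Proposition~\ref{prop:count} is in the spirit of the Jordan--H\"older theorem of Cassidy and Singer \cite{cassidy}.

\section{Problem Formulation}
\subsection{General Network Formulation}

A \textit{network} $\N$ is a finite directed acyclic graph with node set $V$. Its sources $1,\dots,n$ are the inputs, and the other nodes form the set $J$ of \textit{modules}. Distinct modules $o_1,\dots,o_m$ are the outputs, and the remaining modules are \textit{hidden}. Module $j$ has parent set $P_j$ and fan-in $d_j=|P_j|$. We put $S_j=P_j\cup\{j\}$. Smooth functions $g_j$ define the \textit{signals}
\[
z_i=x_i\quad(i\le n),\qquad z_j=g_j(z_{P_j})\quad(j\in J),
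\]
and the network computes $F=(z_{o_1},\dots,z_{o_m})$. A \textit{competitor} $\hat\N$ is any network with $n$ inputs and $m$ outputs. Its data carry hats.

We compare \textit{sizes} by sorting the fan-ins in nonincreasing order and comparing the lists lexicographically, with a proper prefix counted as smaller. We write $\N\preceq\hat\N$ for this order. Equivalently, one compares the numbers $\sum_j\binom{r+d_j}{d_j}$ of parameters of polynomial modules of degree $r$, for large $r$.

Let $R=\mathbb Q[x,g_{j,\alpha}]$ be the polynomial ring with an indeterminate $g_{j,\alpha}$ for each $j\in J$ and $\alpha\in\mathbb N^{P_j}$. Given smooth modules, an element of $R$ is evaluated at $x$ by setting $g_{j,\alpha}=(\partial^\alpha g_j)(z_{P_j}(x))$. Our genericity conditions require that one nonzero $\Delta\in R$ does not vanish. They constrain only the true modules.

\subsection{Graph Conditions}

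For $A\subseteq V$, let $\rk(A)$ be the least number of nodes that meet every directed path from an input to $A$. Endpoints may be used, and a single node counts as a path. By Menger's theorem, $\rk(A)$ is also the largest number of node-disjoint such paths. For $W\subseteq V$, define the \textit{entry set}
\[
\ent(W)=W\setminus\{k\in J: S_k\subseteq W\}.
\]
A path from an input first meets $W$ in $\ent(W)$, so
\begin{equation}\label{eq:entry}
\rk(W)\le|\ent(W)|.
\end{equation}

\begin{assumption}\label{as:rank}
For every module $j$, $\rk(P_j)=d_j$.
\end{assumption}

This is a normalization. If it fails, some parents of $j$ are locally functions of the others on a dense open set, and their edges can be dropped. We do not require it of competitors.

The \textit{scope} of a module $j$ and the \textit{block} of a hidden node $v$ are
\[
C_j=\{u:\rk(P_j\cup\{u\})=d_j\},\qquad B_v=\bigcap_{j:\,v\in C_j}C_j .
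\]
Note that $S_j\subseteq C_j$. We will see that $C_j$ consists of the signals that are locally determined by the arguments of $g_j$.

\begin{definition}\label{def:red}
A \textit{redundancy} is a nonempty set $H\subseteq J$ with an injective map $\mu$ from $H$ to the hidden nodes such that
\begin{enumerate}
\item $\mu(k)\in S_k$ for all $k\in H$;
\item if $j\in J\setminus H$ and $S_j$ meets $\mu(H)$, then $C_j\supseteq S_k$ for all $k\in H$.
\end{enumerate}
A network without a redundancy is \textit{irreducible}.
\end{definition}

Informally, the equations of $H$ can be solved for the signals in $\mu(H)$, and every other module involving those signals can compensate for the change.

\begin{definition}
An \textit{equivalence} between two networks that satisfy Assumption~\ref{as:rank} is a bijection $\sigma:\hat V\to V$ that preserves each input and each output and maps the multiset of scopes of $\hat\N$ onto that of $\N$.
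\end{definition}

\section{Structure of a Single Module}
\subsection{Algebraic Setting}

Let $E\supseteq\mathbb Q(x)$ be a field with commuting derivations $\partial_1,\dots,\partial_n$ that extend the usual ones. Write $\nabla t=(\partial_it)_i\in E^n$. Let $D=E[\partial_1,\dots,\partial_n]$ be the ring of linear differential operators. It is Noetherian, and its graded ring for the filtration by order is the polynomial ring $E[\xi_1,\dots,\xi_n]$. For a subspace $Y\subseteq E^n$, let $Y^\perp$ be the space of vector fields $\sum_ic_i\partial_i$ whose symbols $\sum_ic_i\xi_i$ vanish on $Y$. These symbols generate a prime ideal $\mathfrak p_Y$ of $E[\xi]$. We use two standard facts.

\textit{Differentials} \cite{johnson}, \cite[\S\S25--26]{matsumura}. Let $\delta:E\to\Omega_E$ be the universal derivation over $\mathbb Q(x)$. The space $\Omega_E$ is a left $D$-module with $\partial_i\delta t=\delta\partial_it$. Elements of $E$ are algebraically independent over $\mathbb Q(x)$ if and only if their images under $\delta$ are linearly independent over $E$. For $E\subseteq E'$, the map $\Omega_E\to\Omega_{E'}$ is injective. One can think of $\delta t$ as the first-order change in $t$ when the modules vary and $x$ is fixed.

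\textit{Multiplicities} \cite[App.~D]{htt}. For a finitely generated $D$-module $M$ with a good filtration and a subspace $Z\subseteq E^n$, let $\ell_Z(M)\in\mathbb N\cup\{\infty\}$ be the length of $\gr M$ localized at $\mathfrak p_Z$. This number does not depend on the filtration and is additive in short exact sequences. In particular, it cannot increase on passing to a submodule or a quotient.

An element $\omega$ of a $D$-module is \textit{carried by} $Y_1,\dots,Y_s$ if $\ell_Z(D\omega)=0$ whenever $Z$ lies in none of these subspaces. By additivity, this property is preserved under $D$-linear combinations.

\subsection{Variation of One Module}

Suppose that $Y$ has a basis $\nabla t_1,\dots,\nabla t_d$. Complete it to a basis $\nabla t_1,\dots,\nabla t_n$ of $E^n$ using coordinate functions, and let $X_1,\dots,X_n$ be the dual vector fields. They commute, since their brackets kill every $t_l$. The last $n-d$ of them span $Y^\perp$. Put $\M_Y=D/DY^\perp$.

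\begin{proposition}\label{prop:mult}
(a) For any subspace $Y$, if $Y^\perp$ kills $\omega$, then $\omega$ is carried by $Y$ and $\ell_Y(D\omega)\le1$.

(b) If $Y$ is spanned by gradients as above, then the $X^\alpha$, $\alpha\in\mathbb N^d$, form an $E$-basis of $\M_Y$. Every nonzero submodule $M\subseteq\M_Y$ has $\ell_Y(M)=1$, and $\ell_Z(M)>0$ if and only if $Z\subseteq Y$.
\end{proposition}
\begin{proof}
In (a), $\gr(D\omega)$ is a quotient of $E[\xi]/\mathfrak p_Y$. The localization of this ring at $\mathfrak p_Z$ is zero unless $Z\subseteq Y$, and is a field if $Z=Y$. In (b), the monomials in $X_1,\dots,X_n$ form a basis of $D$, and those involving some $X_l$ with $l>d$ span $DY^\perp$. Thus $\gr\M_Y$ is the domain $E[\xi]/\mathfrak p_Y$, and $\gr M$ is a nonzero ideal in it. Localizing gives the claim.
\end{proof}

\begin{proposition}\label{prop:var}
Let $Y$ be spanned by gradients as above. For $t\in E$ with $\nabla t\in Y$, put
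\[
\eta(t)=\delta t-\sum_{l\le d}(X_lt)\,\delta t_l .
\]
Then $\nabla X_lt\in Y$ and $X_l\eta(t)=\eta(X_lt)$ for all $l\le n$. In particular, $Y^\perp$ kills $\eta(t)$. If $\nabla s_i\in Y$ and $\sum_ic_i\nabla s_i=0$, then $\sum_ic_i\delta s_i$ is carried by $Y$.
\end{proposition}
\begin{proof}
The condition $\nabla t\in Y$ means that $X_lt=0$ for $l>d$, and it is preserved by each of the commuting fields. Applying $\delta$ to $\partial_it=\sum_{l\le d}(X_lt)\partial_it_l$ gives
\begin{align*}
\partial_i\eta(t)&=\sum_{l\le d}(\partial_it_l)\,\delta X_lt-\sum_{l\le d}(\partial_iX_lt)\,\delta t_l\\
&=\sum_{l\le d}(\partial_it_l)\,\eta(X_lt).
\end{align*}
Taking linear combinations over $i$ gives $X_l\eta(t)=\eta(X_lt)$. For the last claim, $\sum_ic_iX_ls_i=0$ for each $l$, so $\sum_ic_i\delta s_i=\sum_ic_i\eta(s_i)$.
\end{proof}

\subsection{Example}

Let $F=g(f(x_1,x_2),x_3)$, and let subscripts on $f$ and $g$ denote partial derivatives. Then $\delta F=h_g+g_1h_f$, where $h_f=\delta f$ and $h_g=\delta F-g_1\delta f$ are the variations of the two modules. The field $X=f_2\partial_1-f_1\partial_2$ kills $h_g$ and $g_1$. Hence $X\delta F=g_1Xh_f$, which involves the hidden module alone. The next section extends this to every module of every irreducible network.

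\section{Case of Multiple Modules}
\subsection{Generic Realizations}

A \textit{realization} of $\N$ in $E$ is a family $z\in E^V$ such that $z_i=x_i$ for the inputs and, for each $j\in J$, the gradients $\nabla z_u$, $u\in P_j$, form a basis of a space $Z_j$ that contains $\nabla z_j$. Let $Z(A)$ be the span of the $\nabla z_u$, $u\in A$. If $A'$ meets every path from an input to $A$, induction along the graph gives $Z(A)\subseteq Z(A')$. Hence
\begin{equation}\label{eq:dimrk}
\dim Z(A)\le\rk(A).
\end{equation}

Apply Proposition~\ref{prop:var} to $Y=Z_j$ with the parent signals as $t_1,\dots,t_d$, and put $g_{j,\alpha}=X^\alpha z_j$ and $h_j=\eta(z_j)$. We call the realization \textit{generic} if the $g_{j,\alpha}$ are algebraically independent over $\mathbb Q(x)$.

A \textit{relation} is a vector $c\in E^V$ with $\sum_uc_u\nabla z_u=0$. Let $e_u$ denote the unit vectors. The vectors
\[
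a_j=e_j-\sum_{u\in P_j}(X_uz_j)\,e_u,\qquad j\in J,
\]
are $|V|-n$ relations in triangular form, so they are a basis of the relations. We have $h_j=a_j\cdot\delta z$, and $Z_j^\perp$ kills $h_j$ and the entries $a_{ju}$. Define $A_{ij}\in E$ by expanding the relation
\begin{equation}\label{eq:adjoint}
e_{o_i}-\sum_{l\le n}(\partial_lF_i)\,e_l=\sum_jA_{ij}a_j .
\end{equation}
Since $\delta x_l=0$, this gives $\delta F_i=\sum_jA_{ij}h_j$.

Under Assumption~\ref{as:rank}, a generic realization exists. The chain rule defines commuting derivations on $R$ and on its fraction field $L$, and we take $z_j=g_{j,0}$. To see that the gradients of $P_j$ are independent in $L$, choose $d_j$ disjoint paths to $P_j$ and let each module on them copy its predecessor. A minor of order $d_j$ then evaluates to $\pm1$. Every generic realization generates a copy of $L$.

The next statement is our form of comparing coefficients.

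\begin{proposition}\label{prop:direct}
A realization is generic if and only if the map $\bigoplus_j\M_{Z_j}\to\Omega_E$ that sends the $j$th generator to $h_j$ is injective. In that case, for $\omega=\sum_j\omega_j$ with $\omega_j\in Dh_j$,
\[
\ell_Z(D\omega)>0\iff Z\subseteq Z_j\text{ for some $j$ with }\omega_j\ne0 .
\]
In particular, if $\omega$ is carried by $Y_1,\dots,Y_s$ and $\omega_j\ne0$, then $Z_j$ lies in some $Y_i$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:var}, $X^\alpha h_j=\eta(g_{j,\alpha})$. This differs from $\delta g_{j,\alpha}$ by a combination of the $\delta g_{u,0}$ of earlier modules $u$. So the $X^\alpha h_j$ are independent exactly when the $\delta g_{j,\alpha}$ are, which proves the first claim. The module $D\omega$ then embeds in $\bigoplus_jD\omega_j$ and maps onto each summand, and Proposition~\ref{prop:mult}(b) applies.
\end{proof}

Call $W\subseteq V$ \textit{closed} if it contains every $u$ with $\nabla z_u\in Z(W)$. Intersections of closed sets are closed.

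\begin{proposition}\label{prop:closed}
Let $z$ be generic and let $W,W'$ be closed.

(a) The relations supported on $W$ are spanned by the $a_k$ with $S_k\subseteq W$. Hence $\dim Z(W)=|\ent(W)|$.

(b) For all $A\subseteq V$, $\dim Z(A)=\rk(A)$. Consequently $C_j=\{u:\nabla z_u\in Z_j\}$, and
\begin{equation}\label{eq:rkformula}
\rk(A)=\min_{A'\supseteq A}\big(|A'|-\#\{j:C_j\subseteq A'\}\big).
\end{equation}

(c) If $t\in E$ and $\nabla t\in Z(W)\cap Z(W')$, then $\nabla t\in Z(W\cap W')$.
\end{proposition}
\begin{proof}
(a) If $c=\sum_k\gamma_ka_k$ is supported on $W$, then $c\cdot\delta z=\sum_k\gamma_kh_k$ is carried by $Z(W)$, by Proposition~\ref{prop:var}. By Proposition~\ref{prop:direct}, $\gamma_k\ne0$ forces $Z_k\subseteq Z(W)$, and so $S_k\subseteq W$.

(b) Take the closed set $W\supseteq A$ with $Z(W)=Z(A)$. By \eqref{eq:entry} and (a), $\rk(A)\le|\ent(W)|=\dim Z(A)$, and \eqref{eq:dimrk} gives equality. In \eqref{eq:rkformula}, each term is at least $\rk(A)$ by \eqref{eq:entry}, and $A'=W$ attains this value.

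(c) Write $\nabla t=b\cdot\nabla z=b'\cdot\nabla z$, with $b$ supported on $W$ and $b'$ on $W'$. By Proposition~\ref{prop:var},
\[
(b-b')\cdot\delta z=(\delta t-b'\cdot\delta z)-(\delta t-b\cdot\delta z)
\]
is carried by $Z(W),Z(W')$. As in (a), the relation $b-b'$ involves only $a_k$ with $S_k\subseteq W$ or $S_k\subseteq W'$. Thus $b-b'=c-c'$ for relations $c,c'$ supported on $W,W'$. The vector $b-c=b'-c'$ is supported on $W\cap W'$ and represents $\nabla t$.
\end{proof}

\subsection{Removing Redundancies}

\begin{proposition}\label{prop:reduce}
Let $\N$ satisfy Assumption~\ref{as:rank}, let $(H,\mu)$ be a redundancy, and let $T=\mu(H)$. There is a network $\N'$ on $V\setminus T$, with the same inputs and outputs and with fan-ins $(d_j)_{j\in J\setminus H}$, such that every generic realization of $\N$ restricts to a generic realization of $\N'$.
\end{proposition}
\begin{proof}
Starting at a node $u\notin H$, apply $\mu^{-1}$ for as long as the current node is in $T$. Since $\mu^{-1}$ is injective with image $H$, these sequences have no repetitions and are pairwise disjoint. Each step therefore follows an edge. We obtain disjoint paths $\Gamma_u$ from $u$ to a node $u'\notin T$, whose nodes after the first lie in $H$. The map $u\mapsto u'$ is a bijection $V\setminus H\to V\setminus T$ that fixes the inputs.

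For $j\in J\setminus H$ we choose the parents of $j'$. If $S_j\cap T=\emptyset$, then $j'=j$ and we keep $P_j$. Otherwise we take
\[
P'=\{u':u\in\ent(C_j)\}.
\]
In this case $C_j\supseteq S_k$ for all $k\in H$. So $\ent(C_j)$ avoids $H$, the paths $\Gamma_u$ that start in it stay in $C_j$, and $j'\in C_j$. By Proposition~\ref{prop:closed}, $\ent(C_j)$ has size and rank $d_j$, so its nodes are the ends of $d_j$ disjoint paths from the inputs. These paths meet $C_j$ only at their ends, because each first meets it in an entry node. Prolonging them by the $\Gamma_u$ shows that $\rk(P')=d_j$. Hence the gradients of $P'$ are a basis of $Z_j$.

To check acyclicity, give $u'$ the position of $u$ in a topological order of $\N$. No node moves later, so the retained parent sets respect the new order. Each of $d_j$ disjoint paths to $P_j$ contains a node of $\ent(C_j)$, so all these nodes precede $j$. Thus the new parent sets also respect the order, and $z$ restricts to a realization of $\N'$.

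It remains to prove genericity. For $j\in J\setminus H$, let $a'_j$ be the basic relation of $j'$ in $\N'$, extended by zero on $T$. For $k\in H$, put $a'_k=a_k$. The matrix $(a_{kt})_{k\in H,t\in T}$ is invertible: the term of its determinant given by $\mu$ is nonzero, and distinct nonzero terms are distinct monomials in algebraically independent elements. So $(a'_j)_{j\in J}$ is again a basis of the relations. The elements $h'_j=a'_j\cdot\delta z$ are killed by $Z_j^\perp$ and generate $\sum_jDh_j\cong\bigoplus_j\M_{Z_j}$. They define a surjective endomorphism of this Noetherian module, which must be injective. Proposition~\ref{prop:direct} completes the proof.
\end{proof}

By \eqref{eq:dimrk}, $\N'$ satisfies Assumption~\ref{as:rank}. Repeating the construction gives an irreducible network $\N^*$, which we call a \textit{reduced form} of $\N$. It is obtained from the graph alone, and its signals are among those of $\N$.

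\subsection{Isolating One Module at a Time}

For $Q\in D^m$, write $Q\cdot\delta F=\sum_iQ_i\delta F_i$.

\begin{proposition}\label{prop:isolate}
Let $z$ be a generic realization of an irreducible network. For every module $j$ there is $Q^j\in D^m$ such that $Q^j\cdot\delta F$ is a nonzero element of $Dh_j$.
\end{proposition}
\begin{proof}
We may assume $E=L$. Put $\Lambda=\sum_iD\,\delta F_i$. We must show that $\Lambda\cap Dh_j\ne0$.

Let $K$ consist of the elements of $L$ that are algebraic over the field generated by $x$, $F$, and the derivatives of $F$. It is a differential field, and $\delta K\subseteq\Lambda$. A \textit{$K$-space} is a subspace of $L^n$ with a basis in $K^n$. Let $Y_u$ be the smallest $K$-space that contains $\nabla z_u$. For inputs and outputs, $\dim Y_u\le1$. If $X=\sum_ic_i\partial_i\in Y_u^\perp$ has coefficients in $K$, then $Xz_u=0$ gives $X\delta z_u=-\sum_i(\partial_iz_u)\delta c_i\in\Lambda$. Such fields span $Y_u^\perp$, so
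\begin{equation}\label{eq:carried}
\text{the class of $\delta z_u$ in $\Omega_L/\Lambda$ is carried by $Y_u$.}
\end{equation}
The smallest $K$-space containing $Z_k$ is $Y(k)=\sum_{u\in S_k}Y_u$. Call $k$ \textit{loose} if $Z_k\ne Y(k)$.

\textit{Step 1: $\Lambda$ meets $\bigoplus_{k\text{ loose}}Dh_k$ only in zero.}
Since $K$ is algebraically closed in $L$ and has characteristic zero, $L\otimes_KL$ is a domain. Its fraction field $E'$ is a differential field that contains two copies $L,L^\dagger$ with $L\cap L^\dagger=K$. They give generic realizations $z,z^\dagger$ with the same outputs. A nonzero $\omega\in\Lambda$ therefore decomposes over $E'$ in two ways, as $\sum_k\omega_k$ and as $\sum_k\omega_k^\dagger$.

Choose $Z_k$ maximal subject to $\omega_k\ne0$. By Proposition~\ref{prop:direct} for $z$, its span over $E'$ is maximal among the subspaces at which the module generated by $\omega$ has positive multiplicity. By the same proposition for $z^\dagger$, this span equals some $Z_l^\dagger$. Its reduced row echelon basis then has entries in $L\cap L^\dagger=K$. So $k$ is not loose.

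\textit{Step 2: no module is loose.}
Otherwise, let $Y$ be maximal among the $Y(k)$ with $k$ loose. Let $H$ be the set of loose $k$ with $Y(k)=Y$, and let $T=\{u:Y_u=Y\}$. Since $\dim Y\ge2$, the nodes of $T$ are hidden.

We claim that $(a_{ku})_{k\in H,u\in T}$ has independent rows. If not, some nonzero $\omega=\sum_{k\in H}\gamma_kh_k$ is a combination of $\delta z_u$ with $Y_u\subsetneq Y$. By Step~1, $D\omega$ embeds in $\Omega_L/\Lambda$, so by \eqref{eq:carried} $\omega$ is carried by these $Y_u$. Proposition~\ref{prop:direct} gives $Z_k\subseteq Y_u\subsetneq Y$ for some $k\in H$, which contradicts $Y(k)=Y$.

A nonzero term of a nonzero maximal minor now gives an injection $\mu:H\to T$ with $\mu(k)\in S_k$. If $j\notin H$ and $S_j$ meets $\mu(H)$, then $Y(j)\supseteq Y$. By the choice of $Y$ and $H$, the module $j$ is not loose. So $Z_j\supseteq Y\supseteq Z_k$, and hence $C_j\supseteq S_k$, for all $k\in H$. Thus $(H,\mu)$ is a redundancy, a contradiction.

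\textit{Step 3.}
By Step~2, $Y_u\subseteq Z_l$ whenever $u\in S_l$. Suppose that $\Lambda\cap Dh_j=0$. Then \eqref{eq:carried} shows that $h_j$ is carried by the $Y_u$ with $u\in S_j$, so $Y_u=Z_j$ for one of them. If $d_j\ge2$, this $u$ is hidden. If $d_j=1$, both nodes of $S_j$ have nonzero gradient and so satisfy $Y_u=Z_j$, and one of them is hidden because $h_j\notin\Lambda$. In either case, $H=\{j\}$ with $\mu(j)=u$ is a redundancy, a contradiction.
\end{proof}

Define $\pi_j:D^m\to\M_{Z_j}$ by sending $Q$ to the class of the operator $\sum_iQ_iA_{ij}$. Then $Q\cdot\delta F=\sum_j\pi_j(Q)h_j$. Proposition~\ref{prop:isolate} says that $\pi_l(Q^j)\ne0$ exactly when $l=j$.

\begin{proposition}\label{prop:count}
In the setting of Proposition~\ref{prop:isolate}, let $\hat Z_k$ be finitely many nonzero spaces spanned by gradients. Let $\hat\pi_k:D^m\to\M_{\hat Z_k}$ be $D$-linear maps with
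\begin{equation}\label{eq:kernels}
\bigcap_k\ker\hat\pi_k\subseteq\bigcap_j\ker\pi_j .
\end{equation}
Then the sorted list of the $\dim\hat Z_k$ is lexicographically at least that of the $d_j$. If the lists are equal, then the multisets $\{\hat Z_k\}$ and $\{Z_j\}$ are equal, and so are
\[
I_d=\bigcap_{d_j\ge d}\ker\pi_j\quad\text{and}\quad\hat I_d=\bigcap_{\dim\hat Z_k\ge d}\ker\hat\pi_k
\]
for every $d\ge1$.
\end{proposition}
\begin{proof}
We descend on $d$, starting from $I_{n+1}=\hat I_{n+1}=D^m$. Suppose that the multisets agree in dimensions above $d$, and that $I_{d+1}=\hat I_{d+1}=:I$.

The module $\hat I_d/\hat I_1$ embeds in a sum of modules $\M_{\hat Z_k}$ with $\dim\hat Z_k<d$. For $d_j\ge d$, it therefore has multiplicity zero at $Z_j$. By \eqref{eq:kernels}, $\pi_j(\hat I_d)$ is a quotient of it, so $\pi_j(\hat I_d)=0$ by Proposition~\ref{prop:mult}(b). Hence $\hat I_d\subseteq I_d$.

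Let a space $Z$ of dimension $d$ occur $c_Z$ times among the $Z_j$ and $\hat c_Z$ times among the $\hat Z_k$. The module $I/I_d$ contains a copy of $\bigoplus_{d_j=d}D\pi_j(Q^j)$, and $I/\hat I_d$ embeds in $\bigoplus_{\dim\hat Z_k=d}\M_{\hat Z_k}$. By additivity,
\[
c_Z+\ell_Z(I_d/\hat I_d)\le\ell_Z(I/\hat I_d)\le\hat c_Z .
\]
Thus $c_Z\le\hat c_Z$ for all $Z$. If one inequality is strict, the hatted list is larger and we are done. Otherwise the multisets agree in dimension $d$, and $I_d/\hat I_d$ has multiplicity zero at every such $Z$. Its projection to each $\M_{\hat Z_k}$ with $\dim\hat Z_k=d$ is then zero. So $I_d=\hat I_d$, and the induction continues.
\end{proof}

\subsection{Identifiability}

We first prove the main result in a differential field, and then transfer it to smooth functions.

\begin{theorem}\label{thm:alg}
Let $z$ be a generic realization of an irreducible network $\N$. Let $\hat z$ be any realization of a competitor $\hat\N$ in the same field, with the same outputs. Then $\N\preceq\hat\N$, and each $Z_j$ lies in some $\hat Z_k$. If the sizes are equal, there is an equivalence $\sigma:\hat V\to V$ such that $\nabla\hat z_u\in Z(B_{\sigma(u)})$ for every hidden $u$.
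\end{theorem}
\begin{proof}
Define $\hat\pi_k$ from the competitor in the same way as $\pi_j$. Equality of the outputs gives
\begin{equation}\label{eq:both}
\sum_j\pi_j(Q)h_j=Q\cdot\delta F=\sum_k\hat\pi_k(Q)\hat h_k .
\end{equation}
With $Q=Q^j$, a nonzero element of $Dh_j$ is carried by the $\hat Z_k$, so $Z_j$ lies in one of them. The left sum in \eqref{eq:both} is direct, so \eqref{eq:kernels} holds, and $\N\preceq\hat\N$ by Proposition~\ref{prop:count}. From now on let the sizes be equal. Then there is a bijection $\tau:\hat J\to J$ with $\hat Z_k=Z_{\tau(k)}$.

\textit{Step 1: expressing the competitor's signals.}
For hidden $u\in\hat V$, let $W_u$ be the intersection of the $C_j$ with $\nabla\hat z_u\in Z_j$. By Proposition~\ref{prop:closed}(c), $\nabla\hat z_u=b_u\cdot\nabla z$ for some $b_u$ supported on $W_u$. For an input or output $u$, let $b_u$ be the unit vector of the corresponding node of $\N$. In all cases,
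\begin{equation}\label{eq:support}
\nabla\hat z_u\in Z_j\implies b_u\text{ is supported on }C_j .
\end{equation}
The element $\eta_u=\delta\hat z_u-b_u\cdot\delta z$ is carried by $Z(W_u)$ if $u$ is hidden, and is zero otherwise. Let $b:E^{\hat V}\to E^V$ send $e_u$ to $b_u$. Then $b\hat a_k$ is a relation supported on $C_{\tau(k)}$. By Proposition~\ref{prop:closed}(a),
\begin{equation}\label{eq:gamma}
b\hat a_k=\sum_j\gamma_{kj}a_j,\qquad
\hat h_k=\sum_j\gamma_{kj}h_j+\sum_u\hat a_{ku}\eta_u,
\end{equation}
where $\gamma_{kj}=0$ unless $Z_j\subseteq\hat Z_k$.

\textit{Step 2: if $u$ is hidden and $\hat a_{ku}\ne0$, then $Z(W_u)\subsetneq\hat Z_k$.}
We have $Z(W_u)\subseteq\hat Z_l$ whenever $u\in\hat S_l$. So if the claim fails, then $\hat Z_k\subseteq\hat Z_l$ for all such $l$. Suppose that $\hat\pi_l(Q)=0$ for all $l\ne k$, and put $G_l=\sum_iQ_i\hat A_{il}\in D$. Coordinate $u$ of \eqref{eq:adjoint} for the competitor gives $\sum_lG_l\hat a_{lu}=0$. Since $\hat Z_l^\perp$ kills $\hat a_{lu}$, right multiplication by $\hat a_{lu}$ preserves $D\hat Z_l^\perp$. Every term with $l\ne k$ therefore lies in $D\hat Z_k^\perp$. Multiplying on the right by $\hat a_{ku}^{-1}$ gives $G_k\in D\hat Z_k^\perp$, that is, $\hat\pi_k(Q)=0$. So \eqref{eq:kernels} still holds with $\hat\pi_k$ omitted, which contradicts Proposition~\ref{prop:count}.

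\textit{Step 3: $b$ is invertible.}
The matrix $\gamma$ is block triangular, with one square block of order $c_Z$ for each distinct space $Z$ among the $Z_j$. Suppose that the block of $Z$ is singular, and let $d=\dim Z$. By \eqref{eq:gamma} and Step~2, some nontrivial combination $\omega$ of the $\hat h_k$ with $\hat Z_k=Z$ is carried by proper subspaces of $Z$. In
\[
M=\sum_{\dim\hat Z_k\le d}D\hat h_k
\]
we can replace one of these generators by $\omega$, so $\ell_Z(M)\le c_Z-1$. On the other hand, if $Z_j=Z$, then $Q^j\in I_{d+1}=\hat I_{d+1}$, and \eqref{eq:both} shows that $M$ contains a nonzero element of $Dh_j$. This gives $\ell_Z(M)\ge c_Z$, a contradiction. Thus $b$ maps the relations of $\hat z$ bijectively onto those of $z$. It also fixes the input unit vectors, which span a complement.

\textit{Step 4: matching the nodes.}
A nonzero term of $\det b$ gives a bijection $\sigma$ with $\sigma(u)$ in the support of $b_u$. It preserves the inputs and outputs. Fix $k\in\hat J$, and put
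\[
C'=\{u:\nabla\hat z_u\in\hat Z_k\},\qquad\nu=\#\{l:\hat Z_l\subseteq\hat Z_k\}.
\]
By \eqref{eq:support}, $\sigma(C')\subseteq C_{\tau(k)}$. Using \eqref{eq:dimrk} and \eqref{eq:entry} in $\hat\N$, and Proposition~\ref{prop:closed}(a) in $\N$, we obtain
\[
\hat d_k\le\rk(\hat P_k)\le\rk(C')\le|C'|-\nu\le|C_{\tau(k)}|-\nu=\hat d_k .
\]
All of these are equalities. So $\hat\N$ satisfies Assumption~\ref{as:rank}, $\sigma(C')=C_{\tau(k)}$, and $C'\subseteq\hat C_k$. The inclusion $\hat C_k\subseteq C'$ follows from \eqref{eq:dimrk}. Hence $\sigma$ is an equivalence. Finally, $\nabla\hat z_u\in Z_j$ holds exactly when $\sigma(u)\in C_j$, so $W_u=B_{\sigma(u)}$.
\end{proof}

In the next two theorems, $\N$ is any network that satisfies Assumption~\ref{as:rank}, and $\N^*$ is a reduced form. Scopes and blocks refer to $\N^*$. For each $A\subseteq V$, Proposition~\ref{prop:closed}(b) provides a nonzero minor of order $\rk(A)$ of the gradients of $A$. Let $\Delta_0\in R$ be the product of these minors. Wherever $\Delta_0\ne0$, the gradients of every set $A$ have rank $\rk(A)$. The same proposition shows that $\N$ and $\N^*$ assign the same rank to sets of nodes of $\N^*$.

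\begin{theorem}\label{thm:smooth}
For every competitor $\hat\N$ there is a nonzero $\Delta\in R$ with the following property. Suppose that smooth modules on $\N$ and on $\hat\N$ compute the same function on a nonempty open set $U$ where $\Delta\ne0$. Then $\N^*\preceq\hat\N$, and the following hold near every point of a dense open subset of $U$.

(a) For each module $j$ of $\N^*$, there is a module $k$ of $\hat\N$ such that $z_{C_j}$ is a smooth function of $\hat z_{\hat P_k}$.

(b) If $\hat\N$ and $\N^*$ have equal size, there is an equivalence $\sigma$ between them such that every hidden signal $\hat z_u$ is a smooth function of $z_{B_{\sigma(u)}}$.
\end{theorem}
\begin{proof}
First consider a point $p$ at which $\Delta_0\ne0$ and the competitor is \textit{regular}, meaning that the parents of each module have independent gradients. We find a condition under which the conclusion of Theorem~\ref{thm:alg} for $\N^*$ holds for the gradients at $p$. Since the dimensions of the spaces $Z(A)$ and $\hat Z_k$ are prescribed, that conclusion is a finite combination, using only ``and'' and ``or'', of statements about the graphs and of the vanishing of minors of $(\nabla z,\nabla\hat z)$.

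Let $\mathcal A$ be the quotient of $R\otimes_{\mathbb Q[x]}\hat R$ by the ideal generated by the $F_i-\hat F_i$ and all their derivatives. Evaluation at $p$ is a homomorphism $\mathcal A\to\mathbb R$. Suppose that the conclusion fails at $p$, and let $w$ be the product of all minors that are nonzero at $p$. Localize $\mathcal A$ by inverting $w$ and all nonzero elements of $R$.

If this localization were nonzero, it would have a prime differential ideal, as every nonzero differential $\mathbb Q$-algebra does \cite{kaplansky}. In the fraction field of the quotient, $\hat z$ would be a realization, and $z$ would give a generic realization of $\N^*$ by Proposition~\ref{prop:reduce}. Every minor that vanishes in this field vanishes at $p$. So Theorem~\ref{thm:alg} would give the conclusion at $p$, a contradiction.

Hence $\Delta_ww^s=0$ in $\mathcal A$ for some $s$ and some nonzero $\Delta_w\in R$, which can be chosen to depend only on $w$ and the graphs. It follows that $\Delta_w$ vanishes at $p$. Only finitely many products $w$ are possible. Let $\Delta$ be the product of $\Delta_0$ and all the $\Delta_w$ that arise for $\hat\N$ or for a network obtained from it by deleting edges and hidden nodes.

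Now take any nonempty open subset of $U$, and shrink it until every set of gradients of $\hat z$ has constant rank. For each module, keep a maximal set of parents with independent gradients. After further shrinking, its signal is a smooth function of these, by the rank theorem. A module left without parents is constant. It is not a retained parent, and it is not an output since $\Delta_0\ne0$, so we delete it. The resulting competitor is regular, and it is strictly smaller than $\hat\N$ if anything was deleted.

The first part applies at every point of this open set. It gives $\N^*\preceq\hat\N$, and shows that nothing was deleted if the sizes are equal. There are finitely many choices of $\sigma$ and of the map $j\mapsto k$, and each is valid on a relatively closed set. One choice is therefore valid on a nonempty open set. There the rank theorem turns the inclusions of gradients into (a) and (b).
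\end{proof}

Part (a) applies to competitors of any size. If $\hat d_k\le d_j$, it says that modules $j$ and $k$ read the same variables up to a change of coordinates. The next theorem shows that every ambiguity left by part (b) does occur.

\begin{theorem}\label{thm:sharp}
Near any point where $\Delta_0\ne0$, the following hold.

(a) Every network with an equivalence $\sigma$ to $\N^*$, including $\N^*$ itself, computes $F$ with the signals $\hat z_u=z_{\sigma(u)}$.

(b) For a hidden node $v$ of $\N^*$, a smooth function $\phi$, and small $\epsilon$, the network $\N^*$ computes $F$ with $z_v$ replaced by $z_v+\epsilon\phi(z_{B_v})$ and all other signals unchanged.
\end{theorem}
\begin{proof}
By \eqref{eq:rkformula}, an equivalence preserves $\rk$. So the gradients of $\sigma(\hat P_k)$ are independent and span a space containing $\nabla z_{\sigma(k)}$. The rank theorem supplies $\hat g_k$, which proves (a). In (b), if $v\in S_j$, then $B_v\subseteq C_j$, so the new gradient of $v$ lies in $Z_j$. For small $\epsilon$ the parents of $j$ still give a basis of $Z_j$ near the point, and the same argument applies.
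\end{proof}

Thus, for generic modules, $\N$ is a smallest local representation of its function if and only if it is irreducible. In all cases, the smallest representations have exactly the graphs equivalent to $\N^*$.

\subsection{Examples}

\begin{corollary}\label{cor:graph}
Let $\N$ satisfy Assumption~\ref{as:rank}. Suppose that $C_j=S_j$ for all $j$ and that every hidden node has a child. Then $\N$ is irreducible, and every equivalence to $\N$ is a graph isomorphism. If $\N$ is also layered, then in Theorem~\ref{thm:smooth}(b) we have $\hat z_u=\psi_u(z_{\sigma(u)})$ for local diffeomorphisms $\psi_u$.
\end{corollary}
\begin{proof}
Suppose that $(H,\mu)$ is a redundancy, and let $T=\mu(H)$. If every $j$ with $S_j\cap T\ne\emptyset$ were in $H$, then $T=H$, and the last node of $T$ would have no child. So $S_k\subseteq C_j=S_j$ for some $k\in H$ and $j\notin H$. Then $k$ and all its parents lie in $P_j$, which contradicts Assumption~\ref{as:rank}.

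Let $\sigma$ be an equivalence, with $\sigma(\hat C_k)=S_{\tau(k)}$. It preserves rank, so $\hat d_k=d_{\tau(k)}$ and $\sigma(\hat S_k)=S_{\tau(k)}$. The permutation $\sigma\tau^{-1}$ of $J$ sends each module to itself or to a parent. By acyclicity it is the identity, so $\sigma$ is an isomorphism.

In a layered network, $B_v\subseteq S_v\cap S_j=\{v\}$ for any child $j$ of $v$. Finally, $\psi_u'\ne0$ because $u$ is a parent in a regular competitor.
\end{proof}

\textbf{Locally connected networks.} Fix $d\ge2$. Let layer $s$ have nodes $(s,i)$ for $1\le i\le n-s(d-1)$, with parents $(s-1,i),\dots,(s-1,i+d-1)$, and let the last layer be the outputs. Paths with constant position $i$ verify Assumption~\ref{as:rank}.

We claim that $P_j$ is the only set of $d$ nodes that meets all paths to $P_j$. This is clear if $P_j$ consists of inputs. Otherwise, suppose that such a set omits $(s,a)\in P_j$. Descend at constant position from each $(s,i)\in P_j$ with $i\le a$. From each $(s,i)\in P_j$ with $i\ge a$, step to $(s-1,i+1)$ and then descend at constant position. These $d+1$ paths share only the omitted node, so $d$ other nodes cannot meet them all.

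It follows that $P_j$ meets every path to a node of $C_j$. The only such nodes are those of $S_j$, because every later node other than $j$ has an ancestor outside $P_j$ in the layer of $P_j$. Corollary~\ref{cor:graph} therefore applies at every depth.

\textbf{An edge whose direction is not identifiable.} Let $t$ have parents $x_1,x_2,x_3$, let $s$ have parents $t,x_1$, and let two outputs have parents $t,x_4$ and $s,x_5$. Checking $\mu(H)=\{t\},\{s\},\{t,s\}$ shows that this network is irreducible. It has the same scopes as the network in which $s$ reads $x_1,x_2,x_3$ and $t$ reads $s,x_1$. Both blocks are singletons. So the function determines both hidden signals up to reparametrization, but not which is computed first.

\textbf{A redundancy involving several modules.} Let $t_1,t_2,t_3$ each read all of $x_1,\dots,x_4$, and let the outputs $y_i$ read $t_i,t_{i+1}$, with indices modulo three. No single module forms a redundancy, but $H=\{y_1,y_2,y_3\}$ with $\mu(y_i)=t_i$ does. In the reduced form the outputs read the inputs directly.

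\textbf{Deep Gaussian processes.} Let the $g_j$ be independent Gaussian processes with squared-exponential kernels. Finitely many distinct derivatives of such a process at a point have a nondegenerate joint law. Conditioning in topological order shows that finitely many $g_{j,\alpha}$, at a fixed input, have a joint density. Each nonzero $\Delta$ remains a nonzero polynomial at a dense set of rational inputs, and there are countably many competitor graphs. So, almost surely, each of the polynomials in Theorem~\ref{thm:smooth} is nonzero on a dense open set. A single sample function then determines the equivalence class of $\N^*$.

\section{Conclusion}

We have determined what a generic smooth compositional function reveals about the network that computes it. After redundancies are removed, the function determines the scopes of the modules, and it determines each hidden signal up to its block. No more can be recovered. The proof resembles the one-module-at-a-time argument of \cite{wang} but rests on a statement about differential operators, which applies even when no experiment can vary a hidden module separately.

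The results assume exact equality of the functions, and the conclusions about signals are local. We do not bound the order of the derivatives that enter $\Delta$, and we give no learning algorithm or sample bound. Modules of a prescribed parametric form, such as $\tanh$ neurons, need not satisfy our genericity condition, although competitors may use them. Quantitative recovery from finitely many noisy samples remains open.

\begin{thebibliography}{99}

\bibitem{poggio} T. Poggio, H. Mhaskar, L. Rosasco, B. Miranda, and Q. Liao, ``Why and when can deep, but not shallow, networks avoid the curse of dimensionality: A review,'' \emph{Int. J. Autom. Comput.}, vol. 14, 2017.

\bibitem{schmidt} J. Schmidt-Hieber, ``Nonparametric regression using deep neural networks with ReLU activation function,'' \emph{Ann. Statist.}, vol. 48, 2020.

\bibitem{damianou} A. Damianou and N. D. Lawrence, ``Deep Gaussian processes,'' in \emph{AISTATS}, 2013.

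\bibitem{meloux} M. M\'eloux, S. Maniu, F. Portet, and M. Peyrard, ``Everything, everywhere, all at once: Is mechanistic interpretability identifiable?'' in \emph{ICLR}, 2025.

\bibitem{vitushkin} A. G. Vitushkin, ``On Hilbert's thirteenth problem and related questions,'' \emph{Russian Math. Surveys}, vol. 59, 2004.

\bibitem{wang} J. Wang, E. D. Sontag, and D. Del Vecchio, ``Learning genetic circuit modules with neural networks,'' arXiv:2509.19601, 2025.

\bibitem{farhoodi} R. Farhoodi, K. Filom, I. S. Jones, and K. P. Kording, ``On functions computed on trees,'' arXiv:1904.02309, 2019.

\bibitem{filom} K. Filom, K. P. Kording, and R. Farhoodi, ``PDE constraints on smooth hierarchical functions computed by neural networks,'' arXiv:2005.08859, 2020.

\bibitem{buck} R. C. Buck, ``Approximate complexity and functional representation,'' \emph{J. Math. Anal. Appl.}, vol. 70, 1979.

\bibitem{beloshapka} V. K. Beloshapka, ``Decomposition of functions of finite analytical complexity,'' \emph{J. Sib. Fed. Univ. Math. Phys.}, vol. 11, pp. 680--685, 2018.

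\bibitem{fefferman} C. Fefferman, ``Reconstructing a neural net from its output,'' \emph{Rev. Mat. Iberoamericana}, vol. 10, 1994.

\bibitem{vlacic} V. Vla\v{c}i\'c and H. B\"olcskei, ``Affine symmetries and neural network identifiability,'' \emph{Adv. Math.}, vol. 376, 2021.

\bibitem{fronzi} M. Fronzi, ``Global identifiability of shallow Kolmogorov--Arnold networks,'' arXiv:2612.09318, 2026.

\bibitem{shallow} ``Uniqueness of shallow Kolmogorov--Arnold networks: Sparse nodes, few inputs, and exact reconstruction,'' arXiv:2612.38050, 2026.

\bibitem{vizuete} R. Vizuete and J. M. Hendrickx, ``Nonlinear network identifiability: The static case,'' in \emph{IEEE CDC}, 2023, pp. 443--448.

\bibitem{loman} T. E. Loman, A. P. Browning, and R. E. Baker, ``Structural functional identifiability and model discovery in differential equation models,'' arXiv:2606.30289, 2026.

\bibitem{johnson} J. Johnson, ``K\"ahler differentials and differential algebra,'' \emph{Ann. of Math.}, vol. 89, 1969.

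\bibitem{ax} J. Ax, ``On Schanuel's conjectures,'' \emph{Ann. of Math.}, vol. 93, 1971.

\bibitem{mason} J. H. Mason, ``On a class of matroids arising from paths in graphs,'' \emph{Proc. London Math. Soc.}, vol. 25, 1972.

\bibitem{ingleton} A. W. Ingleton and M. J. Piff, ``Gammoids and transversal matroids,'' \emph{J. Combin. Theory Ser. B}, vol. 15, 1973.

\bibitem{cassidy} P. J. Cassidy and M. F. Singer, ``A Jordan--H\"older theorem for differential algebraic groups,'' \emph{J. Algebra}, vol. 328, 2011.

\bibitem{matsumura} H. Matsumura, \emph{Commutative Ring Theory}. Cambridge University Press, 1986.

\bibitem{htt} R. Hotta, K. Takeuchi, and T. Tanisaki, \emph{D-Modules, Perverse Sheaves, and Representation Theory}. Birkh\"auser, 2008.

\bibitem{kaplansky} I. Kaplansky, \emph{An Introduction to Differential Algebra}. Hermann, 1957.

\end{thebibliography}

\end{document}
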